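# A short proof of the convexity and gradient properties of the tree-reweighted bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wainwright, Jaakkola and Willsky [13] showed that the tree-reweighted upper bound on the log partition function is convex, strictly convex in a minimal representation, and differentiable with gradient equal to the optimal pseudomarginals. Their proof rests on Danskin's theorem and on an optimal splitting of the parameters among spanning trees, obtained by Lagrangian duality. We give an elementary proof that uses neither. It is based on one inequality: the excess free energy of any pseudomarginal dominates its weighted Kullback–Leibler divergence from the optimum at each node and edge. The same inequality shows that the optimum is unique and strictly positive, and it gives an explicit remainder in the gradient formula.

## 1 Introduction

Maximum likelihood (ML) estimation in an undirected graphical model is governed by the log partition function, which is convex and has the marginals as its gradient. A tractable substitute for this function should have analogous properties. The main theorem of Wainwright, Jaakkola and Willsky [13, Theorem 2] establishes them for the tree-reweighted bound $\mathcal H$, and thereby justifies estimation by pseudo-moment matching.

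The proof in [13] obtains differentiability from Danskin's theorem and a uniqueness result quoted from [12]. For strict convexity, it imports from [12] an optimal collection of parameter vectors, one per spanning tree, whose distributions share their marginals. Constructing this collection requires attainment of a minimum over an unbounded set, Lagrangian duality, and Legendre duality for tree distributions. Wainwright [11, Proposition 1] later gave a concise general version of the gradient formula. That proposition also uses Danskin's theorem, assumes strict convexity of the free energy, and does not include strict convexity of $\mathcal H$. Globerson and Jaakkola [5] obtain convexity of the free energy directly from rooted trees, but return to the tree parameters to prove that the optimum is positive.

Here we replace these ingredients by a single divergence inequality (Lemma 2). Its proof does not require knowing that the minimizer is unique or interior, so it delivers both facts, along with differentiability of $\mathcal H$. Strict convexity then takes one derivative in one real variable. The proof of the main theorem uses only elementary calculus and the existence of minima on compact sets.

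The argument borrows several ideas. Decompositions into entropies and conditional entropies appear in Heskes [7], Globerson and Jaakkola [5], and Hazan and Shashua [6]. Our Lemma 1 is a variant in which each tree is rooted at a prescribed node or edge. Lemma 2 adapts Csiszár's inequality for I-projections [3], using the mixture identity associated with Topsøe [10]; it is also a relative of the three-point inequality in optimization [1]. The principle that entropy keeps minimizers off the boundary is familiar from the Bethe problem [14]. Passing from curvature of a function to smoothness of its conjugate, and conversely, is classical [9]. Dymetman [4] similarly organizes the theory of exact exponential families around one divergence identity. Our contribution is to combine these ideas into a short and complete proof.

Section 2 fixes notation and records two facts about entropy. Section 3 defines the variational problem and proves the divergence inequality. Section 4 deduces the main theorem and applies it to estimation. Section 5 shows that the edge weights must be positive, and Section 6 closes with a discussion. Theorems 1 and 2 are numbered to match their counterparts in [13].

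## 2 Notation and background

**Graphical models:** Let $G=(V,E)$ be a finite connected graph, with a variable $x_s$ in a finite set $\mathcal X_s$ at each node. We call an element $a\in V\cup E$ a *site*. For an edge $a=(s,t)$, put $\mathcal X_a=\mathcal X_s\times\mathcal X_t$ and $x_a=(x_s,x_t)$.

**Exponential representations:** The overcomplete potential vector $\boldsymbol\phi(\mathbf x)$ has one coordinate $\phi_\alpha(\mathbf x)=\mathbf 1\{x_a=j\}$ for each pair $\alpha=(a;j)$ with $j\in\mathcal X_a$. The model is
$$p(\mathbf x;\theta)=\exp\{\theta\cdot\boldsymbol\phi(\mathbf x)-\Phi(\theta)\},$$
where $\Phi$ is the log partition function.

Any other vector of node and edge potentials can be written as $\boldsymbol\psi=A\boldsymbol\phi$ for some matrix $A$. Its parameter $\gamma$ corresponds to $\theta=A^{\mathsf T}\gamma$. The representation is *minimal* if $\gamma\cdot\boldsymbol\psi(\mathbf x)$ is nonconstant in $\mathbf x$ for every $\gamma\ne0$.

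**Entropy and divergence:** For probability vectors $p$ and $q$, write
$$H(p)=-\sum_j p_j\log p_j,\qquad D(p\|q)=\sum_j p_j\log\frac{p_j}{q_j}.$$
Terms with $p_j=0$ vanish, and $D(p\|q)=\infty$ if $p_j>0=q_j$ for some $j$. We use two standard facts.

(A) *We have $D(p\|q)\ge\frac12\|p-q\|_\infty^2$.* Since $u\log u$ has second derivative at least $1$ on $(0,1]$, Taylor's theorem gives $p_j\log(p_j/q_j)-p_j+q_j\ge\frac12(p_j-q_j)^2$. This also holds when $p_j$ or $q_j$ is zero. Now sum over $j$.

(B) *If $p$ is a joint distribution with first marginal $p'$, then the conditional entropy $H(p)-H(p')$ is concave in $p$.* Since $D\ge0$, it is the infimum of the linear functions $p\mapsto-\sum_{j,k}p_{jk}\log w(k|j)$ over strictly positive conditional distributions $w$.

## 3 A divergence inequality and the optimal pseudomarginals

We first define the bound, and then compare an arbitrary feasible point with an optimal one.

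### 3.1 Basic set-up

**Appearance probabilities:** Fix a probability distribution $\mu$ on the spanning trees $\tau$ of $G$. Let $\mu_a$ be the probability that $\tau$ contains the site $a$, so that $\mu_s=1$ at every node. Outside Section 5, we assume that
$$c=\min_a\mu_a>0.$$
This assumption is explicit in [12]. It is implicit in [13], whose message updates divide by $\mu_{st}$. Section 5 shows that the main theorem is false without it.

**Pseudomarginals:** The set $\mathrm{TREE}(G)$ consists of all collections $\mathbf T=(T_a)$ of probability vectors on the sets $\mathcal X_a$ such that each $T_{st}$ has marginals $T_s$ and $T_t$. It is compact and convex. It contains every $\boldsymbol\phi(\mathbf x)$, as well as the collection $\mathbf U$ of uniform distributions.

**Variational formulation:** With the mutual information $I_{st}=H(T_s)+H(T_t)-H(T_{st})$, define
$$\mathcal F(\mathbf T;\theta)=-\sum_{s\in V}H(T_s)+\sum_{(s,t)\in E}\mu_{st}I_{st}-\theta\cdot\mathbf T,
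\qquad
\mathcal H(\theta)=-\min_{\mathbf T\in\mathrm{TREE}(G)}\mathcal F(\mathbf T;\theta). \tag{1}$$
The minimum is attained, because $\mathcal F$ is continuous. When $\theta$ is fixed, we write $\mathcal F(\mathbf T)$.

### 3.2 The divergence inequality

The free energy remains convex after we add the weighted entropy of any one site.

**Lemma 1 (Rooting).** *For every site $a$, the function $\mathcal F(\mathbf T)+\mu_aH(T_a)$ is convex on $\mathrm{TREE}(G)$.*

*Proof.* For a spanning tree $\tau$, let $H_\tau(\mathbf T)=\sum_sH(T_s)-\sum_{(s,t)\in\tau}I_{st}$. If $a\in\tau$, grow $\tau$ from $a$ by attaching one leaf at a time. The initial node, or the initial edge with its endpoints, contributes $H(T_a)$. Attaching a new leaf $v$ to $u$ contributes $H(T_v)-I_{uv}=H(T_{uv})-H(T_u)$. Hence
$$H_\tau(\mathbf T)=H(T_a)+\sum_{\text{attachments }u\to v}\big[H(T_{uv})-H(T_u)\big]. \tag{2}$$
By (B), $H_\tau(\mathbf T)-H(T_a)$ is concave whenever $a\in\tau$. Starting from a node in (2) shows that every $H_\tau$ is itself concave. Thus each bracket in
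$$\mathcal F(\mathbf T)+\mu_aH(T_a)=-\theta\cdot\mathbf T-\sum_\tau\mu(\tau)\big[H_\tau(\mathbf T)-\mathbf 1\{a\in\tau\}H(T_a)\big]$$
is concave. □

**Lemma 2 (Divergence inequality).** *Let $\mathbf Q$ be any minimizer in (1). For every $\mathbf T\in\mathrm{TREE}(G)$ and every site $a$,*
$$\mathcal F(\mathbf T)-\mathcal F(\mathbf Q)\ \ge\ \mu_a\,D(T_a\|Q_a). \tag{3}$$

*Proof.* Let $\mathbf M=(1-\varepsilon)\mathbf Q+\varepsilon\mathbf T$ with $0<\varepsilon<1$. Expanding the definitions gives
$$H(M_a)-(1-\varepsilon)H(Q_a)-\varepsilon H(T_a)=(1-\varepsilon)D(Q_a\|M_a)+\varepsilon D(T_a\|M_a)\ \ge\ \varepsilon D(T_a\|M_a).$$
Together with the minimality of $\mathbf Q$ and Lemma 1, this yields
$$\mathcal F(\mathbf Q)\le\mathcal F(\mathbf M)\le(1-\varepsilon)\mathcal F(\mathbf Q)+\varepsilon\mathcal F(\mathbf T)-\varepsilon\mu_aD(T_a\|M_a).$$
Therefore $\mathcal F(\mathbf T)-\mathcal F(\mathbf Q)\ge\mu_aD(T_a\|M_a)$. As $\varepsilon\downarrow0$, the divergence converges term by term to $D(T_a\|Q_a)\in[0,\infty]$. □

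We can now read off the basic properties of the variational problem. Only part (a) below is needed for the main theorem.

**Theorem 1.** *(a) Problem (1) has a unique minimizer $\widehat{\mathbf T}(\theta)$, and all its entries are positive. Moreover, for all $\mathbf T\in\mathrm{TREE}(G)$,*
$$\mathcal F(\mathbf T;\theta)-\mathcal F(\widehat{\mathbf T}(\theta);\theta)\ \ge\ \frac c2\,\|\mathbf T-\widehat{\mathbf T}(\theta)\|_\infty^2. \tag{4}$$
*(b) The function $\mathcal F$ is convex in $\mathbf T$, and $\Phi(\theta)\le\mathcal H(\theta)$.*

*Proof.* (a) By (3) and (A), every minimizer satisfies (4), so there is only one. Taking $\mathbf T=\mathbf U$ in (3) shows that each $D(U_a\|\widehat T_a)$ is finite, so no entry vanishes.

(b) Convexity follows from Lemma 1 and the concavity of entropy. Let $\mathbf P$ be the marginals of $p=p(\cdot\,;\theta)$, so that $\Phi(\theta)=\theta\cdot\mathbf P+H(p)$. Expand $H(p)$ by the chain rule, in the order of growth used in (2). Dropping conditioning variables cannot decrease a conditional entropy [2, Chapter 2], so $H(p)\le H_\tau(\mathbf P)$. Averaging over $\tau$ gives $\Phi(\theta)\le-\mathcal F(\mathbf P;\theta)\le\mathcal H(\theta)$. □

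## 4 Approximate ML estimation

The properties of $\mathcal H$ needed for estimation can all be expressed through its first-order remainder
$$R(\theta,\Delta)=\mathcal H(\theta+\Delta)-\mathcal H(\theta)-\Delta\cdot\widehat{\mathbf T}(\theta).$$

**Theorem 2.** *The function $\mathcal H$ is differentiable, with*
$$\frac{\partial\mathcal H}{\partial\theta_\alpha}(\theta)=\widehat T_\alpha(\theta)\quad\text{for every }\alpha .$$
*It is convex, and it is strictly convex in every minimal representation. More precisely,*
$$0\le R(\theta,\Delta)\le\frac{\|\Delta\|_1^2}{2c}, \tag{5}$$
*and $R(\theta,\Delta)>0$ whenever $\Delta\cdot\boldsymbol\phi(\mathbf x)$ is nonconstant in $\mathbf x$.*

*Proof.* Put $\mathbf Q=\widehat{\mathbf T}(\theta)$. By definition (1),
$$R(\theta,\Delta)=\max_{\mathbf T\in\mathrm{TREE}(G)}\Big\{\Delta\cdot(\mathbf T-\mathbf Q)-\big[\mathcal F(\mathbf T;\theta)-\mathcal F(\mathbf Q;\theta)\big]\Big\}. \tag{6}$$
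The expression in braces is zero at $\mathbf T=\mathbf Q$. By (4), with $r=\|\mathbf T-\mathbf Q\|_\infty$, it is always at most
$$\|\Delta\|_1r-\frac{cr^2}{2}\le\frac{\|\Delta\|_1^2}{2c}.$$
This proves (5), and hence differentiability and the gradient formula.

Suppose that $\Delta\cdot\boldsymbol\phi$ is nonconstant. Choose $\mathbf x$ with $\Delta\cdot\boldsymbol\phi(\mathbf x)\ne\Delta\cdot\mathbf Q$, and let $\mathbf T^\varepsilon=\mathbf Q+\varepsilon(\boldsymbol\phi(\mathbf x)-\mathbf Q)$. Since $\mathbf Q$ is strictly positive, $\mathbf T^\varepsilon$ is a strictly positive point of $\mathrm{TREE}(G)$ for all small $\varepsilon$ of either sign. So $\mathcal F(\mathbf T^\varepsilon;\theta)$ is differentiable at its minimum $\varepsilon=0$, and its derivative there is zero. Along this line, the expression in braces in (6) therefore vanishes at $\varepsilon=0$ with derivative $\Delta\cdot(\boldsymbol\phi(\mathbf x)-\mathbf Q)\ne0$. It must take a positive value, so $R(\theta,\Delta)>0$.

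Finally, for $\theta=\lambda\theta^1+(1-\lambda)\theta^2$ with $0<\lambda<1$, we have
$$\lambda\mathcal H(\theta^1)+(1-\lambda)\mathcal H(\theta^2)-\mathcal H(\theta)=\lambda R(\theta,\theta^1-\theta)+(1-\lambda)R(\theta,\theta^2-\theta).$$
The right side is nonnegative, and it is positive if $(\theta^1-\theta^2)\cdot\boldsymbol\phi$ is nonconstant. In a minimal representation with $\theta^i=A^{\mathsf T}\gamma^i$, that function is $(\gamma^1-\gamma^2)\cdot\boldsymbol\psi$, which is nonconstant whenever $\gamma^1\ne\gamma^2$. Thus $\gamma\mapsto\mathcal H(A^{\mathsf T}\gamma)$ is strictly convex. □

The estimator of [13] now follows. Let $\bar{\mathbf P}$ be the empirical marginals of fully observed data. By Theorems 1 and 2, the function $\widetilde L(\theta)=\theta\cdot\bar{\mathbf P}-\mathcal H(\theta)$ is a concave lower bound on the average log likelihood, with gradient $\bar{\mathbf P}-\widehat{\mathbf T}(\theta)$. Its maximizers are therefore exactly the solutions of the pseudo-moment matching equation $\widehat{\mathbf T}(\theta)=\bar{\mathbf P}$.

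If $\bar{\mathbf P}$ has a zero entry, Theorem 1(a) shows that there is no finite solution. Otherwise, one solution is
$$\widehat\theta_{s;j}=\log\bar P_{s;j},\qquad
\widehat\theta_{st;jk}=\mu_{st}\log\frac{\bar P_{st;jk}}{\bar P_{s;j}\,\bar P_{t;k}}. \tag{7}$$
To verify this, take a direction $\mathbf v=\mathbf T-\bar{\mathbf P}$ with $\mathbf T\in\mathrm{TREE}(G)$. Each block $v_a$ sums to zero, so the derivative of $\mathcal F(\cdot\,;\widehat\theta)$ at $\bar{\mathbf P}$ in this direction is
$$\sum_s v_s\cdot\log\bar P_s+\sum_{(s,t)}\mu_{st}\big(v_{st}\cdot\log\bar P_{st}-v_s\cdot\log\bar P_s-v_t\cdot\log\bar P_t\big)-\widehat\theta\cdot\mathbf v.$$
This is zero by (7), because $v_{st}$ has marginals $v_s$ and $v_t$. By convexity, $\bar{\mathbf P}$ is the minimizer $\widehat{\mathbf T}(\widehat\theta)$.

## 5 Edges of zero weight

The assumption $c>0$ cannot be removed. Suppose that $\mu_{st}=0$ on an edge whose endpoints each have at least two states. Since mutual information is nonnegative,
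$$\mathcal F(\mathbf T;0)\ge-\sum_{u\in V}\log|\mathcal X_u|,$$
with equality at $\mathbf U$. Equality persists if $U_{st}$ is replaced by any other joint distribution with uniform marginals, so the minimizer is not unique. Each minimizer $\mathbf Q$ satisfies $\mathcal H(\Delta)\ge\mathcal H(0)+\Delta\cdot\mathbf Q$ for all $\Delta$. Hence $\mathcal H$ is not differentiable at $0$.

Strict convexity can fail as well. Take a triangle with spins in $\{-1,+1\}$, put all the weight on the tree that omits $(s,t)$, and consider the potential $\lambda x_sx_t$. The optimum has uniform node marginals and independence on the two tree edges. On $(s,t)$ it has perfect correlation or anticorrelation, according to the sign of $\lambda$. Thus $\mathcal H=3\log2+|\lambda|$.

Theorem 1(b) remains true when $c=0$, with the same proof. So does the convexity of $\mathcal H$, which is a maximum of affine functions.

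## 6 Discussion

The full proof of the main theorem consists of facts (A) and (B), Lemmas 1 and 2, Theorem 1(a), and the argument following (6). It takes place on line segments in $\mathrm{TREE}(G)$. It needs no tree parameters, Lagrange multipliers, Fisher information or theorem on differentiating a maximum. Spanning trees enter only through identity (2).

The argument also gives a stability estimate. Adding (4) for two parameters $\theta$ and $\theta'$, each evaluated at the other's minimizer, gives
$$c\,\|\widehat{\mathbf T}(\theta')-\widehat{\mathbf T}(\theta)\|_\infty^2\le(\theta'-\theta)\cdot\big(\widehat{\mathbf T}(\theta')-\widehat{\mathbf T}(\theta)\big).$$
Hence $\|\widehat{\mathbf T}(\theta')-\widehat{\mathbf T}(\theta)\|_\infty\le\|\theta'-\theta\|_1/c$. This recovers, with an explicit constant, the Lipschitz stability that Wainwright [11, Proposition 3 and Lemma 3] proved by a separate strong convexity argument. London, Huang and Getoor [8] study how moduli of strong convexity depend on the size of the graph.
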